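\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\nn}{\mathbf n}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\labelenumi}{(\roman{enumi})}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\textsc{The Douglas--Rachford algorithm trains threshold networks of nearly minimal size}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Elser's ``learning without loss'' trains a neural network by applying the relaxed Douglas--Rachford algorithm to two nonconvex sets, one of which is a product of hyperbolic paraboloids. We prove that this method succeeds for networks with sign activations. From a suitably scaled random start, it fits arbitrary labels after polynomially many iterations and converges linearly. For $n$ Gaussian points in $\R^d$, $O(n/d)$ hidden neurons suffice. For arbitrary $\delta$-separated points, $O((\sqrt n+1/\delta)\log^2n)$ neurons suffice. These bounds match those of known explicit constructions. Alternating projections, from the same start, fail for almost all labelings.
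\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification:} Primary 90C26, 68T07; Secondary 47H09, 65K10.

\noindent\textbf{Keywords:} Douglas--Rachford algorithm, memorization, nonconvex feasibility problem, rectangular hyperbolic paraboloid, threshold network.

\section{Introduction}

Our standing assumption is that
\[
\boxed{\ \xi_1,\dots,\xi_n\in\R^d\text{ are data points with labels }\ell_1,\dots,\ell_n\in\{\pm1\},\text{ and }\theta\in\left]0,1\right].\ }
\]
For a Euclidean space $X$ and $\alpha>0$, the rectangular hyperbolic paraboloid
\[
\boxed{\ C_\alpha:=\big\{(x,w,y)\in X\times X\times\R\ \big|\ \scal xw=\alpha y\big\}\ }
\]
relates the input $x$, the weights $w$ and the pre-activation $y$ of a neuron.

A \emph{threshold network} consists of fully connected hidden layers followed by one output neuron $o$. Neuron $j$ has an input space $X_j$ and weights $w_j\in X_j$, and it sends $x$ to $\sgn\scal x{w_j}$. Following Elser \cite{Elser}, give every data index $k$ and every neuron $j$ their own variables $z_{kj}=(x_{kj},w_{kj},y_{kj})\in X_j\times X_j\times\R$. Fix positive parameters $(\alpha_j,\mu_j)$, equal to $(\alpha,\mu)$ for hidden neurons and to $(\Omega,\Delta)$ for the output neuron.

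A \emph{pattern} $s$ assigns a sign $s_{kj}$ to every $k$ and every hidden $j$; we always put $s_{ko}:=\ell_k$. Let $x_{kj}(s)$ be $\xi_k$ if $j$ is in the first layer, and otherwise the vector of the signs $s_{ki}$ in the layer preceding $j$. Define
\[
D_j(s):=\big\{(z_{kj})_{k\le n}\ \big|\ w_{1j}=\dots=w_{nj},\ \ (\forall k)\ x_{kj}=x_{kj}(s),\ s_{kj}y_{kj}\ge\mu_j\big\}
\]
and
\[
\boxed{\ A:=\bigcup_s\prod_jD_j(s),\qquad B:=\prod_jC_{\alpha_j}^{\,n}.\ }
\]
The weights of any point of $A\cap B$ define a network that fits all labels. Elser searches for such a point with the relaxed Douglas--Rachford iteration, also called RRR:
\begin{equation}\label{e:rrr}
a^t\in P_Az^t,\qquad b^t\in P_B(2a^t-z^t),\qquad z^{t+1}=z^t+\theta(b^t-a^t).
\end{equation}
The choice $\theta=1$ gives the Douglas--Rachford algorithm. Compared with \cite{Elser}, we omit biases and the normalization of the weights, and the output neuron has its own scale.

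Bauschke, Krishan Lal and Wang \cite{BLW} determined $P_{C_\alpha}$ completely, so each step of \eqref{e:rrr} is understood. Whether the iteration trains the network is another matter. There is substantial numerical evidence for this and related formulations \cite{BLJS,Elser,EL}, but we know of no convergence proof. The local theory \cite{BN,HL} requires a start near a solution or a fixed point. Global results are available for special pairs of sets, such as a sphere and a line \cite{Benoist}, or a half-space and a closed set \cite{ABT}. As noted in \cite{EL}, a polynomial bound for all instances cannot be expected, because NP-complete problems can be written in such a form.

We prove that \eqref{e:rrr}, from a suitably scaled random start that does not depend on the labels, fits every labeling in polynomially many iterations. This holds with high probability in two settings:
\begin{enumerate}
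\item Gaussian data and one hidden layer of $O(n/d)$ neurons (Theorem~\ref{t:gauss});
\item arbitrary $\delta$-separated data and a deep network of $O((\sqrt n+1/\delta)\log^2n)$ neurons (Theorem~\ref{t:deep}).
\end{enumerate}
Up to constants, the first is the size of Baum's construction \cite{Baum}. The second is the number of neurons in the construction of Rajput, Sreenivasan, Papailiopoulos and Karbasi \cite{RSPK}, who improved on Vershynin \cite{V20}. Fitting all labelings requires at least of order $n/\log n$ weights \cite{Baum}. Daniely \cite{Daniely} reached this order, up to logarithms, for random data by stochastic gradient descent. Gradient descent cannot train a hidden sign neuron, however, since its derivative vanishes almost everywhere.

At these sizes it is not enough to adjust the output weights. The iteration has to move between connected components of $A$, and we determine exactly how it does so. For each data point it reverses one hidden sign, namely the least decisive one that votes against the label. This is the choice made in the ``least action'' and Madaline heuristics \cite{MD,WL}; here it results from the reflections. Alternating projections never reverse a sign (Proposition~\ref{p:ap}).

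Section~\ref{s:aux} studies single neurons. Section~\ref{s:main} contains the main theorem, which is deterministic. Section~\ref{s:further} verifies its hypotheses in the two settings above and discusses its limitations.

All products carry the standard Euclidean norm (the case $\beta=1$ of \cite{BLW}). We write $d_S$ and $P_S$ for the distance function and the set-valued projection of a set $S$. Our results hold for every selection in \eqref{e:rrr}. Subscripts $x,w,y$ denote components, and $z_j:=(z_{kj})_{k\le n}$ is the \emph{block} of neuron $j$.

\section{Auxiliary results}\label{s:aux}

For $b\in C_\alpha$, set $\nn(b):=(b_w,b_x,-\alpha)$. If $b\in P_{C_\alpha}q$, then $q-b=\lambda\nn(b)$ for a Lagrange multiplier $\lambda\in\R$; see \cite[Section~3]{BLW}. Expanding both sides shows that
\begin{equation}\label{e:id}
(\forall\, b,\bar z\in C_\alpha)\qquad\scal{\nn(b)}{b-\bar z}=\scal{b_x-\bar z_x}{b_w-\bar z_w}.
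\end{equation}

\begin{proposition}\label{p:flat}
Let $\bar z\in C_\alpha$, $M:=\|\nn(\bar z)\|$ and $H:=\bar z+\nn(\bar z)^\perp$. If $\|q-\bar z\|\le\rho\le M/4$ and $b\in P_{C_\alpha}q$ has multiplier $\lambda$, then $|\lambda|\le2\rho/M$ and $\|b-P_Hq\|\le6\rho^2/M$.
\end{proposition}

\begin{proof}
We have $\|q-b\|\le\rho$, so $\|\nn(b)-\nn(\bar z)\|\le\|b-\bar z\|\le2\rho\le M/2$. This bounds $\lambda$. Since $P_Hq=P_H\big(b+\lambda(\nn(b)-\nn(\bar z))\big)$, we get $\|P_Hq-P_Hb\|\le4\rho^2/M$. By \eqref{e:id} with $b$ and $\bar z$ interchanged, $d_H(b)\le2\rho^2/M$.
\end{proof}

The next result treats a neuron whose inputs and target signs are fixed. Although $C_\alpha$ is not convex, the iteration is Fej\'er monotone, because slack in the targets absorbs the curvature.

\begin{proposition}[one neuron]\label{p:one}
Let $\zeta_1,\dots,\zeta_n\in X$, $s\in\{\pm1\}^n$, $\mu>0$, and set
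\[
D:=\big\{(x_k,w_k,y_k)_{k\le n}\ \big|\ w_1=\dots=w_n,\ \ (\forall k)\ x_k=\zeta_k,\ s_ky_k\ge\mu\big\},\qquad E:=D\cap C_\alpha^n .
\]
Suppose that $z^*\in E$ has \emph{slack} $\gamma$, i.e., $s_ky_k^*\ge\mu+\gamma$ for all $k$, and that
\[
0<\gamma\le R,\qquad16R^2\le\alpha\gamma,\qquad\|z^0-z^*\|\le R.
\]
Let $(z^t)$ be generated by \eqref{e:rrr} with $(A,B)$ replaced by $(D,C_\alpha^n)$. Then:
\begin{enumerate}
\item $\|z^t-z^*\|\le R$ for every $t$.
\item There is $z^\infty\in E$ with $\|z^t-z^\infty\|\le8R\,2^{-t/T}$, where
\[
K:=\frac2\alpha\max_k\|\nn(z_k^*)\|\quad\text{and}\quad T:=\Big\lceil\frac{2^{11}K^2R^2}{\theta\gamma^2}\Big\rceil.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i): Here we use only $\gamma\le R$ and $4R^2\le\alpha\gamma$, which imply $4R\le\alpha$. Consider a step $z\mapsto z^+$ with $\|z-z^*\|\le R$. Put
\[
a:=P_Dz,\quad g:=z-a,\quad q:=2a-z,\quad\nu:=q-b,\quad r:=b-a=-g-\nu.
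\]
As $D$ is convex, $\|q-z^*\|\le R$, and hence $\|b-z^*\|\le2R$. Expanding the square gives
\[
\|z^+-z^*\|^2=\|z-z^*\|^2-\theta(2-\theta)\|r\|^2-2\theta\scal g{a-z^*}-2\theta\scal\nu{b-z^*}.
\]
The vector $g$ is normal to $D$ at $a$, and $z^*+\gamma(0,0,\sgn g_y)\in D$. Thus $\scal g{a-z^*}\ge\gamma\|g_y\|_1$. Next, $\nu_k=\lambda_k\nn(b_k)$, where $\alpha\lambda_k=g_{k,y}+r_{k,y}$. Moreover, $b_{k,x}-\zeta_k=r_{k,x}$. By \eqref{e:id},
\[
|\scal\nu{b-z^*}|\le\frac1\alpha\sum_k\big(|g_{k,y}|+|r_{k,y}|\big)\|r_{k,x}\|\,\|b_{k,w}-w_k^*\|
\le\frac{2R^2}\alpha\|g_y\|_1+\frac R\alpha\|r\|^2.
\]
Altogether,
\begin{equation}\label{e:fejer}
\|z^+-z^*\|^2\le\|z-z^*\|^2-\theta\big(\gamma\|g_y\|_1+\tfrac12\|r\|^2\big),
\end{equation}
and (i) follows by induction.

(ii): The set $E$ is closed and convex, since the equations of $C_\alpha^n$ are linear on $D$. We first bound $d_E(z)$. Let $\hat a$ arise from $a$ on replacing each $a_{k,y}$ by $\scal{\zeta_k}{a_{k,w}}/\alpha$. Because $b_k\in C_\alpha$,
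\[
\alpha(\hat a_{k,y}-a_{k,y})=\alpha r_{k,y}-\scal{\zeta_k}{r_{k,w}}-\scal{r_{k,x}}{b_{k,w}},
\]
so $h:=\|\hat a-a\|\le K\|r\|$. The point $(\gamma\hat a+hz^*)/(\gamma+h)$ lies in $E$, within distance $2hR/\gamma$ of $a$. Also $\|g\|\le\|r\|+\|\nu\|\le\|r\|+K(\|g_y\|_1+\|r\|)$. Since $K\ge2$, we obtain
\begin{equation}\label{e:eb}
d_E(z)\le K\|g_y\|_1+4K(R/\gamma)\|r\|.
\end{equation}

Now let $\delta:=d_E(z^t)\le R$. If $\delta=0$, the sequence is constant from then on. Otherwise the point $z':=(1-\delta/R)P_Ez^t+(\delta/R)z^*\in E$ has slack $\gamma':=\gamma\delta/R$, and $\|z^t-z'\|\le R':=2\delta$. Since $\gamma'\le R'$ and $4R'^2\le\alpha\gamma'$, inequality \eqref{e:fejer} holds for $(z',\gamma')$ from time $t$ on. Hence all later iterates stay within $2\delta$ of $z'$. Furthermore, at one of the times $t,\dots,t+T-1$ we have $\gamma'\|g_y\|_1+\frac12\|r\|^2\le4\delta^2/(\theta T)$, and then \eqref{e:eb} gives $d_E\le\delta/2$.

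Consequently, for every $i$, the iterates from time $iT$ on lie in a ball of radius $2^{1-i}R$ centered in $E$. This proves (ii).
\end{proof}

The output neuron will work in a region where its paraboloid is almost flat. We now analyze the flat model, with an input that switches once. Set
\begin{equation}\label{e:phi}
\varphi_0:=0,\qquad\varphi_t:=\frac{\Delta}{2\sqrt m}\big(\theta t+1-(1-\theta)^t\big)\quad(t\ge1).
\end{equation}

\begin{proposition}[flat output neuron]\label{p:out}
Let $m\ge64$, $\sigma:=2/\sqrt m$, $0<\Delta\le\sigma/4$ and $v\in\{\pm m^{-1/2}\}^m$. Suppose that $s,s'\in\{\pm1\}^m$ differ only in coordinate $j^*$, with $\scal vs=0$ and $\scal v{s'}=\sigma$. Let $s^t:=s$ for $t<\tau$ and $s^t:=s'$ for $t\ge\tau$. Generate $(x^t,y^t)$ from $(s,0)$ by \eqref{e:rrr}, using at time $t$ the sets
\[
\{s^t\}\times\left[\Delta,\infty\right[\quad\text{and}\quad\big\{(x,y)\ \big|\ y=\scal vx\big\}.
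\]
\begin{enumerate}
\item For $t\le\tau$, we have $x^t=s+\sqrt m\,\varphi_tv$ and $-\sqrt m\,\varphi_t\le y^t\le0$.
\end{enumerate}
If $1\le\varphi_\tau\le1+\theta/(4m)$, then also:
\begin{enumerate}\setcounter{enumi}{1}
\item $\|(x^t,y^t)\|\le3\sqrt m$ for all $t$, and $s_j'x_j^t\ge\theta/(4m)$ for all $j$ and all $t>\tau$.
\item $\|(x^t,y^t)-(s',\sigma)\|^2\le5\exp\big(-(\theta(t-\tau)-3m)/8\big)$ for $t\ge\tau+3m/\theta$.
\end{enumerate}
\end{proposition}

\begin{proof}
With $a:=\max\{y,\Delta\}$, $\sigma_t:=\scal v{s^t}$ and $\lambda:=\sigma_t-a-\frac12(\scal vx-y)$, a step reads
\[
x^+=x+\theta(s^t-x-\lambda v),\qquad y^+=y+\theta(a-y+\lambda).
\]
Define $\bar s^{\,0}:=s$ and $\bar s^{\,t+1}:=\bar s^{\,t}+\theta(s^t-\bar s^{\,t})$, and put $\bar\sigma:=\scal v{\bar s}\in[0,\sigma]$. Then $x=\bar s+Fv$ and $y=G-F$, where $F^0=G^0=0$ and
\[
F^+=F+\theta\big(a-\tfrac12G-\sigma_t+\tfrac12\bar\sigma\big),\qquad G^+=G+\theta(a-G).
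\]
Let $\tau'$ be the first time with $y>\Delta$. For $t<\tau'$ we have $a=\Delta$, so $G^t=\Delta(1-(1-\theta)^t)\in[0,\Delta]$ for $1\le t\le\tau'$. Write $f:=F/\sqrt m$. We distinguish three stages.

\emph{Stage 1: $t<\tau$.} Here $\sigma_t=\bar\sigma=0$, so $y^+=y-\theta G/2$. Hence $y$ stays nonpositive, $\tau'>\tau$, and summing the increments of $F$ gives (i).

\emph{Stage 2: $\tau\le t<\tau'$.} Here $-2\theta/m\le f^+-f\le-\theta/(2m)$, while $F=G-y\ge-\Delta$. Therefore $\tau'\le\tau+3m/\theta$. At time $\tau'$ we have $-\Delta-\sigma\le F<0$ and $\Delta<y\le\Delta+\sigma$. In particular $f$ has dropped by more than $1$, so $\theta(\tau'-\tau)\ge m/2$.

\emph{Stage 3: $t\ge\tau'$.} Put $U:=\scal vx-\sigma$, $V:=y-\sigma$, $W:=(\Delta-y)_+\le|V|$ and $Q:=U^2+V^2$. By Stage~2, $Q\le9\sigma^2$ at time $\tau'$. The pair $(U,V)$ moves by $\theta r$, where $r:=\big(W+\frac12(V-U),-\frac12(U+V)\big)$. A direct computation yields
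\[
Q^+=Q-\theta(2-\theta)\|r\|^2-2\theta W(\sigma-\Delta).
\]
While $Q\le9\sigma^2$, we have $2W(\sigma-\Delta)\ge W^2/3$. Moreover, $Q/2=\|r-(W,0)\|^2\le4(\|r\|^2+W^2/3)$. By induction, $Q^+\le(1-\theta/8)Q$ throughout this stage. Thus $|F|=|U+\sigma-\bar\sigma|\le4\sigma$, so $|f|\le8/m\le1/8$.

The component of $x^t-s'$ orthogonal to $v$ has norm at most $2(1-\theta)^{t-\tau}$, which gives (iii). The norm bound in (ii) follows from $\|\bar s\|\le\sqrt m$, $|f|\le1.01$ and $|y|\le|F|+4\sigma$.

Finally, let $t>\tau$. Stages 2 and 3 show that $-1/8\le f^t\le1-\theta/(4m)$. For $j\ne j^*$ we get $s_j'x_j^t\ge1-|f^t|\ge\theta/(4m)$. For $j=j^*$ and $h:=\theta(t-\tau)$, we have $s_j'x_j^t\ge1-2e^{-h}+f^t$. If $h\ge1$, this exceeds $1/8$. If $h<1$, then $t<\tau'$ and $f^t\ge1-2h/m$, so $s_j'x_j^t\ge2(1-e^{-h})-2h/m\ge h\ge\theta$.
\end{proof}

Next we describe $P_A$. Define the odd function
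\[
\psi(y):=\tfrac14\big((\mu+y)_+^2-(\mu-y)_+^2\big),\qquad\text{so that}\quad\psi'(y)=\max\big\{\mu,\tfrac12(\mu+|y|)\big\}.
\]

\begin{proposition}\label{p:PA}
Every $a\in P_Az$ has the form $(P_{D_j(s)}z_j)_j$. The pattern $s$ satisfies, for every $k$ and every hidden neuron $i$,
\begin{equation}\label{e:sign}
s_{ki}\Big(\psi(y_{ki})+\sum_j(x_{kj})_i\Big)\ge0,
\end{equation}
where $j$ runs through the layer following $i$.
\end{proposition}

\begin{proof}
The sign $s_{ki}$ enters the squared distance from $z$ to $\prod_jD_j(s)$ only through the summand $(\mu-s_{ki}y_{ki})_+^2+\sum_j((x_{kj})_i-s_{ki})^2$. Compare its two values.
\end{proof}

In Section~\ref{s:further} we use standard concentration inequalities \cite{HDP} and two facts.

\begin{fact}[Gordon]\label{f:gordon}
(See \cite{Gordon} and \cite[Section~3]{CRPW}.) Let $G$ be a standard Gaussian $r\times n$ matrix and $g$ a standard Gaussian vector in $\R^n$. Let $\mathcal K$ be a nonempty closed set of unit vectors and $h>0$. With probability at least $1-e^{-h^2/2}$,
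\[
\min_{\lambda\in\mathcal K}\|G\lambda\|\ge\sqrt{r-1}-\E\max_{\lambda\in\mathcal K}\scal g\lambda-h.
\]
\end{fact}

\begin{fact}[Chen--Dafnis--Paouris]\label{f:cdp}
(See \cite[Theorem~1]{CDP}.) Let $(g_k)$ be a centered Gaussian vector with unit variances and covariance matrix $\preceq qI$. Then $\E\prod_kf_k(g_k)\le\prod_k\big(\E f_k(g_k)^q\big)^{1/q}$ for all measurable $f_k\ge0$.
\end{fact}

\section{Convergence for threshold networks}\label{s:main}

We first specify the start. Call the last hidden layer the \emph{top layer}, and number its neurons $1,\dots,m$, where $m=2p\ge64$. Let $1/\eps$ be an integer with $1/\eps\ge\max\{10^3,n,m,1/\theta\}$, and set
\begin{equation}\label{e:par}
\alpha:=\eps^{23},\qquad\mu:=\eps^{46},\qquad\Delta:=\eps\mu^2=\eps^{93},\qquad\Omega:=\eps^{-192}.
\end{equation}
Choose a unit vector $u_j\in X_j$ for each hidden neuron. In the top layer we require $u_{i+p}=u_i$ for $i\le p$, and we call $i$ and $i+p$ \emph{twins}. The initial weights are
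\[
w_j^0:=\frac{\alpha\mu}\eps u_j\ \ (j\text{ hidden}),\qquad w_o^0:=\Omega v,\qquad v:=\frac1{\sqrt m}(\underbrace{1,\dots,1}_p,\underbrace{-1,\dots,-1}_p).
\]
Let $z^0\in B$ be the forward pass: $w_{kj}^0:=w_j^0$, the vector $x_{kj}^0$ is the input that neuron $j$ receives on $\xi_k$, and $y_{kj}^0:=\scal{x_{kj}^0}{w_j^0}/\alpha_j$. Denote its pattern by $\hat s$ and the inputs of its top layer by $\zeta_1,\dots,\zeta_n$. The twins cancel, so $y_{ko}^0=0$; this device is familiar from \cite{COB}.

\begin{definition}
The start is \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] $1\le\|\zeta_k\|\le1/\eps$ and $|\scal{x_{kj}^0}{u_j}|\ge\eps$ for all $k$ and all hidden $j$.
\item[(R2)] For each $k$ there is $i(k)\le p$ such that $|\scal{\zeta_k}{u_i}|\ge|\scal{\zeta_k}{u_{i(k)}}|+\eps$ for all other $i\le p$.
\item[(R3)] Let $i\le p$ and $S_i:=\{k\mid i(k)=i\}$. Whenever $s\in\{\pm1\}^n$ satisfies $s_k=\sgn\scal{\zeta_k}{u_i}$ for all $k\notin S_i$, some unit vector $u$ satisfies $s_k\scal{\zeta_k}u\ge\eps$ for all $k$.
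\end{itemize}
\end{definition}

Conditions (R1) and (R2) exclude near-ties. Condition (R3) says that each hyperplane $u_i^\perp$ can be moved across any of the points for which it is the nearest one, without crossing the others. None of them involves the labels.

For each $k$, exactly one twin $j\in\{i(k),i(k)+p\}$ votes against the label, i.e., $\ell_kv_j\hat s_{kj}<0$. Call it $j(k)$. Let $s'$ arise from $\hat s$ by reversing $\hat s_{k,j(k)}$ for every $k$.

\begin{theorem}\label{t:main}
Suppose that the start is regular. Then, for every choice of labels, the following hold:
\begin{enumerate}
\item The sequence $(z^t)$ generated by \eqref{e:rrr} converges to a point $z^\infty\in A\cap B$ with pattern $s'$.
\item For every $t\ge\eps^{-96}$, we have $\|z^t-z^\infty\|\le2^{-\eps^{74}t}$, and the network with the weights of $a^t$ fits all labels.
\end{enumerate}
\end{theorem}

The proof occupies Sections~\ref{ss:1}--\ref{ss:4}. By Proposition~\ref{p:PA}, the blocks interact only through the patterns $s^t$ of the points $a^t$. Given these, block $j$ performs \eqref{e:rrr} for the sets $D_j(s^t)$ and $C_{\alpha_j}^n$.

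\subsection{The induction hypothesis}\label{ss:1}

For $j$ in the top layer, (R1) gives $\mu\le|y_{kj}^0|\le\mu\eps^{-2}$. Put $\psi_{kj}:=\psi(|y_{kj}^0|)$ and $\psi_k:=\psi_{k,j(k)}$. Using (R2) and $\psi'\ge\mu$, we find
\begin{equation}\label{e:gap}
\mu^2\le\psi_k\le\mu^2\eps^{-4},\qquad\psi_{kj}\ge\psi_k+\mu^2\ \text{ if }j\ne j(k)\text{ and }\ell_kv_j\hat s_{kj}<0.
\end{equation}
The increments of the sequence \eqref{e:phi} lie in $[\eps^2\Delta,\Delta]$. Define
\[
t_0:=\min\{t\mid\varphi_t\ge1\},\qquad t_1:=t_0+\eps^{-8},\qquad t_2:=t_1+\eps^{-3}.
\]
Then $t_2\le2\eps^{-95}$ and $\varphi_{t_1}\ge1+\mu^2\eps^{-5}>1+\psi_k+3\Delta$ for all $k$.

Call a time $t$ \emph{good} if, for every $k$, the signs $s_{kj}^{t'}$ with $j\ne j(k)$ equal $\hat s_{kj}$ for all $t'\le t$, and one of the following holds:
\begin{itemize}
\item[(a)] $s_{k,j(k)}^{t'}=\hat s_{k,j(k)}$ for all $t'\le t$, and $\varphi_t\le1+\psi_k+2\Delta$;
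\item[(b)] $k$ has \emph{switched}: there is $\tau_k\le t$ with $1\le\varphi_{\tau_k}\le1+\psi_k+3\Delta$ such that $s_{k,j(k)}^{t'}$ equals $\hat s_{k,j(k)}$ for $t'<\tau_k$, and equals $s'_{k,j(k)}$ for $\tau_k\le t'\le t$.
\end{itemize}
We claim that every time is good. Fix $t\ge0$ and assume that all earlier times are good. Every switch so far satisfies $t_0\le\tau_k<t_1$. If $k$ has not switched before $t$, then
\begin{equation}\label{e:unsw}
\varphi_t\le1+\psi_k+3\Delta,\qquad\text{and so}\quad t<t_1.
\end{equation}
We now locate $z^t$, which is determined by the steps before $t$.

\subsection{The hidden blocks}\label{ss:2}

For hidden $j$, we have $z_j^0\in D_j(\hat s)\cap C_\alpha^n$. Hence the blocks below the top layer have not moved, and those of the top layer do not move up to time $t_0$.

Let $j$ be in the top layer, and put $\rho_0:=\mu\eps^{-3}$ and $\rho:=2\mu\eps^{-11}=2\eps^{35}$. Each set $D_j(s^{t'})$ with $t'<t$ has inputs $\zeta_k$, so its distance from $z_j^0$ is at most $2\sqrt n\,\mu\eps^{-2}\le\rho_0$.

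\emph{Case 1: $t_0\le t\le t_1$.} We show that $\|z_j^{t_0+i}-z_j^0\|\le2i\rho_0$ for $0\le i\le t-t_0$. Suppose that this holds for some $i<t-t_0$. Write $z:=z_j^{t_0+i}$, and let $a$, $q=2a-z$ and $b$ be the corresponding blocks in \eqref{e:rrr}. Reflectors of convex sets are nonexpansive, so
\[
\|q-z_j^0\|\le\|z-z_j^0\|+2\rho_0\le\rho.
\]
Apply Proposition~\ref{p:flat} at each $z_{kj}^0$, where $M\ge1$. Reflection in the tangent hyperplanes preserves the distance to $z_j^0$, so $\|2b-q-z_j^0\|\le\|q-z_j^0\|+12\rho^2$. The next iterate is $(1-\frac\theta2)z+\frac\theta2(2b-q)$. Its distance from $z_j^0$ exceeds that of $z$ by at most $\rho_0+6\rho^2\le2\rho_0$, as required.

The $y$-components of this step are
\[
y_k^+=(1-\theta)y_k+\theta a_{k,y}+\theta\alpha\lambda_k,\qquad|\lambda_k|\le2\rho.
\]
As long as $s_{kj}$ has not changed, $a_{k,y}$ is the projection of $y_k$ onto a half-line containing $y_{kj}^0$. Then $|y_{kj}^t-y_{kj}^0|\le2\alpha\rho\eps^{-8}=4\mu\eps^4$. Since $\psi'\le\mu\eps^{-2}$ on the relevant interval,
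\begin{equation}\label{e:drift}
|\psi(y_{kj}^t)-\psi(y_{kj}^0)|\le4\mu^2\eps^2\le\Delta/2\qquad\text{if $k$ has not switched before $t$.}
\end{equation}

\emph{Case 2: $t>t_1$.} All indices have switched before $t_1$, so from then on the block uses the fixed set $D_j(s')$. By (R3), there is a unit vector $u$ with $s'_{kj}\scal{\zeta_k}u\ge\eps$ for all $k$. The point
\[
z^*:=\Big(\zeta_k,\ \frac{2\alpha\mu}\eps u,\ \frac{2\mu}\eps\scal{\zeta_k}u\Big)_{k\le n}\in D_j(s')\cap C_\alpha^n
\]
has slack $\gamma:=\mu$, and $\|z^*-z_j^0\|\le\rho_0$. By Case~1, $\|z_j^{t_1}-z^*\|\le R:=3\eps^{35}$. Since $16R^2=144\eps^{70}\le\eps^{69}=\alpha\gamma$, Proposition~\ref{p:one} applies from time $t_1$ on.

In all cases,
\begin{equation}\label{e:top}
\|z_j^t-z_j^0\|\le4\eps^{35},\qquad\text{and hence}\quad|\psi(y_{kj}^t)|\le\eps^4.
\end{equation}

\subsection{The output block}\label{ss:3}

The tangent hyperplane of $C_\Omega$ at $\bar z:=(0,\Omega v,0)$ is $H=\{(x,w,y)\mid y=\scal vx\}$. Let $(\tilde z^{t'})_{t'\le t}$ be generated from $z_o^0$ with the same sets $D_o(s^{t'})$, but with $H^n$ in place of $C_\Omega^n$. Its weights remain equal to $\Omega v$. For each $k$, the pair $(\tilde x_k,\ell_k\tilde y_k)$ follows Proposition~\ref{p:out} with $\ell_kv$ in place of $v$. Here $\tau=\tau_k$ if $k$ has switched, and we take $\tau=t$ otherwise. Note that $\psi_k+3\Delta\le\theta/(4m)$. Together with \eqref{e:unsw}, parts (i) and (ii) of that proposition give $\|\tilde z_k^{t'}-\bar z\|\le3\sqrt m$ for $t'\le t$.

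The reflected points of the flat model therefore lie within $6\sqrt m$ of $\bar z$. As long as $\|z_o^{t'}-\tilde z^{t'}\|\le1$, those of the true iteration lie within $7\sqrt m\le1/\eps$ of $\bar z$. By Proposition~\ref{p:flat}, a true step then differs from a flat step at the same point by at most $6\sqrt n\,\eps^{-2}/\Omega\le\eps^{189}$. Flat steps are nonexpansive, so these errors at most add up:
\begin{equation}\label{e:model}
\|z_o^{t'}-\tilde z^{t'}\|\le t_2\,\eps^{189}\le\Delta/2\qquad\text{for }t'\le\min\{t,t_2\}.
\end{equation}

Suppose that $t\ge t_2$, and let $z^*:=(x_{ko}(s'),\Omega v,2\ell_k/\sqrt m)_{k\le n}\in D_o(s')\cap C_\Omega^n$. This point has slack $\eps$. By \eqref{e:model} and Proposition~\ref{p:out}(iii), $\|z_o^{t_2}-z^*\|\le\eps$. Thus Proposition~\ref{p:one} applies from time $t_2$ on, with $R=\gamma=\eps$.

Combining this with Proposition~\ref{p:out}(ii) and \eqref{e:model} for $t\le t_2$, we obtain, for every $j$ in the top layer,
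\begin{equation}\label{e:after}
s'_{kj}(x_{ko}^t)_j\ge\eps^3\qquad\text{if $k$ has switched before $t$.}
\end{equation}

\subsection{Conclusion of the proof}\label{ss:4}

We read off $s^t$ from \eqref{e:sign}.

Let $i$ be a neuron below the top layer. Then $\psi(y_{ki}^t)=\psi(y_{ki}^0)$ has the sign $\hat s_{ki}$. Every copy $(x_{kj}^t)_i$ has this sign too, because it has not moved or obeys \eqref{e:top}. Hence $s_{ki}^t=\hat s_{ki}$.

Now let $j$ be in the top layer. If $k$ has switched before $t$, then \eqref{e:top} and \eqref{e:after} give $s_{kj}^t=s'_{kj}$. If not, then \eqref{e:drift}, \eqref{e:model} and Proposition~\ref{p:out}(i) give
\[
\Big|\,\hat s_{kj}\big(\psi(y_{kj}^t)+(x_{ko}^t)_j\big)-\big(1+\psi_{kj}+\sgn(\ell_kv_j\hat s_{kj})\,\varphi_t\big)\Big|\le\Delta.
\]
By \eqref{e:gap}, \eqref{e:unsw} and $\mu^2>4\Delta$, it follows that $s_{kj}^t=\hat s_{kj}$ for $j\ne j(k)$. The sign with $j=j(k)$ is kept if $\varphi_t<1$, and it is reversed if $\varphi_t>1+\psi_k+2\Delta$. In between, either outcome is allowed by (a) and (b). Hence $t$ is good, and the induction is complete.

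Proposition~\ref{p:one}(ii) now applies to the $m+1$ blocks that move. In the top layer, $K\le4\eps^{-24}$ and $R/\gamma=3\eps^{-11}$. For the output block, $K\le4$ and $R/\gamma=1$. In both cases $T\le\eps^{-73}$. This proves (i), and for $t\ge\eps^{-96}\ge2t_2$ it yields
\[
\|a^t-z^\infty\|\le\|z^t-z^\infty\|\le8\eps\sqrt{m+1}\;2^{-\eps^{73}t/2}\le2^{-\eps^{74}t}\le\eps^{100}.
\]
At $z^\infty$ we have $s'_{kj}\scal{x_{kj}}{w_{kj}}\ge\alpha_j\mu_j\ge\eps^{69}$, and the inputs of the moving blocks have norm at most $1/\eps$. So the weights of $a^t$ produce the same signs. This proves (ii).\qed

\begin{example}
Let $d=2$ and $n=p\ge32$, with one hidden layer. Take $\xi_k=(\cos\frac{k\pi}n,\sin\frac{k\pi}n)$, and let $u_i^\perp$ be the line at angle $(i+\frac14)\pi/n$. For each $k$, the two smallest values of $|\scal{\xi_k}{u_i}|$ are $\sin\frac\pi{4n}$ and $\sin\frac{3\pi}{4n}$, and $S_i=\{i\}$. Rotating the $i$th line by $-\pi/(2n)$ reverses the sign of $\xi_i$ only. Hence the start is regular once $\eps\le1/(2n)$. In the limit, the lines of the twins $i$ and $i+p$ have moved apart. They enclose only $\xi_i$, on which the pair votes $\ell_i$. These wedges play the role of the slabs in Baum's construction \cite{Baum}.
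\end{example}

\section{Further results: networks of nearly minimal size}\label{s:further}

A \emph{random start} is one whose vectors $u_j$ are uniformly distributed and, apart from the twins, independent. In the next two theorems, $n,d\ge3$, $m$ is even, and $1/\eps$ is any integer with $1/\eps\ge\max\{(n+d)^6,1/\theta\}$. For the least such integer, the bound $\eps^{-96}$ is polynomial in $n$, $d$ and $1/\theta$. The letter $\Lambda$ denotes a sufficiently large absolute constant.

\begin{theorem}\label{t:gauss}
Let $\xi_1,\dots,\xi_n$ be independent standard Gaussian vectors in $\R^d$, where $\Lambda\log^3n\le d\le n$. Consider one hidden layer of width $m$, where
\[
\Lambda\,n/d\le m\le n.
\]
With probability at least $1-1/m$, a random start is regular. Then the conclusions of Theorem~\ref{t:main} hold for all $2^n$ labelings.
\end{theorem}

\begin{theorem}\label{t:deep}
Let $\xi_1,\dots,\xi_n$ be unit vectors with $\|\xi_k\pm\xi_{k'}\|\ge\delta$ for $k\ne k'$, where $0<\delta\le1$. Consider $L=\lceil\Lambda\log n\rceil$ hidden layers of width $N$, followed by a top layer of width $m$, where
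\[
\Lambda\big(\log^2n+\delta^{-1}\log n\big)\le N\le n,\qquad\Lambda\,\frac{n\log^2n}N\le m\le n.
\]
With probability at least $1-1/n$, a random start is regular. Then the conclusions of Theorem~\ref{t:main} hold for all $2^n$ labelings.
\end{theorem}

Taking $N$ and $m$ of order $(\sqrt n+1/\delta)\log n$, when this is at most $n$, gives the number of neurons stated in the introduction. Antipodal points must be excluded because the networks have no biases.

\subsection{A criterion for regularity}

\begin{proposition}\label{p:crit}
Assume (R2), fix $i\le p$, and suppose that $\eta_k:=\scal{\zeta_k}{u_i}$ satisfies $|\eta_k|\ge3\eps$ for all $k$. Then (R3) holds for $i$ provided that, for all $\lambda\in\R^n$,
\begin{equation}\label{e:cone}
\sum_{k=1}^n|\lambda_k\eta_k|\le3\sum_{k\in S_i}|\lambda_k\eta_k|\quad\Longrightarrow\quad\Big\|\sum_{k=1}^n\lambda_k\zeta_k\Big\|\ge\|\lambda\|.
\end{equation}
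\end{proposition}

\begin{proof}
Let $s$ be as in (R3). A point of the convex hull of the vectors $s_k\zeta_k$ has the form $\sum\lambda_k\zeta_k$ with $s_k\lambda_k\ge0$ and $\|\lambda\|_1=1$. If $\lambda$ satisfies the premise of \eqref{e:cone}, this point has norm at least $n^{-1/2}\ge\eps$. Otherwise its inner product with $u_i$ is at least
\[
\sum_k|\lambda_k\eta_k|-2\sum_{k\in S_i}|\lambda_k\eta_k|\ge\frac13\sum_k|\lambda_k\eta_k|\ge\eps.
\]
So the point of least norm in the hull has norm at least $\eps$. Its normalization is the required $u$.
\end{proof}

Below, $c,c_1,c_2,\dots$ are positive absolute constants that do not depend on $\Lambda$. Let $u$ be uniform on the unit sphere of $\R^D$, $D\ge3$. A coordinate of $\sqrt D\,u$ has a density that is at most $1$ everywhere and at least $c$ on $[-1,1]$. Its absolute value exceeds $h$ with probability at most $2e^{-h^2/2}$. We draw two consequences.

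First, in both theorems there are at most $2n^2$ hidden neurons, and their inputs satisfy $1\le\|x_{kj}^0\|\le2\sqrt{\dim X_j}$. (For Gaussian data, this fails with probability at most $ne^{-cd}$.) A union bound shows that (R2) holds, and that (R1) holds with the lower bound $3\eps$, except with a further probability of at most $13n^3\sqrt{n+d}\,\eps\le n^{-2}$. It therefore remains to prove \eqref{e:cone}.

Second, for fixed $\zeta\in\R^D$ with $\|\zeta\|\le2\sqrt D$, the number $\rho(\zeta):=\min_{i\le p}|\scal\zeta{u_i}|$ satisfies
\begin{equation}\label{e:rho}
(\forall h\ge0)\qquad\Pr\big(\rho(\zeta)>h\big)\le e^{-cph}.
\end{equation}
Choose $c_1$ large and put $h_n:=c_1(\log n)/p$. Then $\max_k\rho(\zeta_k)\le h_n$, except with probability $n^{-10}$.

\subsection{Proof of Theorem~\ref{t:gauss}}

Here $\zeta_k=\xi_k$. Put $\Sigma:=18000^{-2}d^3/n^2$. We use Chernoff's bound in this form: a sum of independent $[0,1]$-valued variables with mean at most $R/6$ exceeds $R$ with probability at most $2^{-R}$.

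\emph{Step 1: except with probability $p^{-2}$, we have $\sum_{k\in S_i}\scal{\xi_k}{u_i}^2\le\Sigma$ for all $i$.}

Let $\xi$ be a further standard Gaussian vector. Write $Y_i:=\scal\xi{u_i}$, $\rho:=\rho(\xi)$ and $h:=c_1(\log p)/p$. By \eqref{e:rho} and homogeneity, $\E\rho^2\le c_2p^{-2}$. Also $\Pr(\rho>h)\le p^{-21}$, so $\E[\rho^2;\rho>h]\le p^{-10}$ by the Cauchy--Schwarz inequality. Define
\[
f_i:=\E_\xi\Big[Y_i^2\,;\ |Y_i|\le h,\text{ and }|Y_i|\le|Y_{i'}|\text{ for all }i'\le p\text{ with }|\scal{u_i}{u_{i'}}|\le\tfrac12\Big].
\]
Let $\mathcal G$ be the event that $|\scal{u_i}{u_{i'}}|\le\frac12$ for all distinct $i,i'\le p$. It fails with probability at most $p^2e^{-d/8}\le n^{-10}$. On $\mathcal G$ we have $\sum_if_i\le\E_\xi\rho^2$. By symmetry and rotation invariance, $\E[f_i\mid u_i]=\E f_i\le2c_2p^{-3}$.

Two standard Gaussians with correlation at most $\frac12$ in absolute value both lie in $[-h,h]$ with probability at most $h^2$. So deleting the condition for one $i'$ increases $f_i$ by at most $h^4$. Hence changing one $u_{i'}$, $i'\neq i$, changes $f_i$ by at most $h^4$. McDiarmid's inequality, applied conditionally on $u_i$, gives
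\[
\Pr\big(f_i>\E f_i+p^{-3}\big)\le\exp(-2p^{-7}h^{-8})\le p^{-10},
\]
because $p\ge\Lambda/2$ is large. By Markov's inequality, $\E_\xi[\rho^2;\rho>h]\le p^{-3}$ except with probability $p^{-7}$. Thus, except with probability $p^{-6}$,
\[
(\forall i\le p)\qquad\E_\xi\big[\rho^2;\,|Y_i|=\rho\big]\le f_i+\E_\xi[\rho^2;\rho>h]\le c_3p^{-3}.
\]

Fix such vectors $u_i$. The variables $\min\{\rho(\xi_k),h_n\}^2\,\mathbf 1_{k\in S_i}$, for $k\le n$, are independent and bounded by $h_n^2$. Their sum has mean at most $c_3np^{-3}\le\Sigma/6$. It exceeds $\Sigma$ with probability at most $2^{-\Sigma/h_n^2}\le n^{-10}$, since $p\ge\Lambda n/(2d)$ and $d\ge\Lambda\log^3n$. The truncation is inactive when $\max_k\rho(\xi_k)\le h_n$. This completes Step~1.

\emph{Step 2: the implication \eqref{e:cone}.} Fix $i$. On the event of Step~1, every unit vector satisfying the premise of \eqref{e:cone} belongs to
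\[
\mathcal K:=\Big\{\lambda\in\R^n\ \Big|\ \|\lambda\|=1,\ \sum_k|\lambda_k\eta_k|\le3\sqrt\Sigma\Big\}.
\]
We estimate over $\mathcal K$ without conditioning on that event, and we may assume $\mathcal K\ne\varnothing$. This set depends only on the independent standard Gaussians $\eta_k$. Given $u_i$ and $\eta$, the components of the $\xi_k$ in $u_i^\perp$ form a standard Gaussian $(d-1)\times n$ matrix $G$.

We bound the Gaussian width of $\mathcal K$ by soft thresholding, as in \cite{CRPW}. Put $\kappa:=600n/d$ and $\chi(a):=\E(|g_1|-|a|)_+^2\in[0,1]$. From $|g_k|\le\kappa|\eta_k|+(|g_k|-\kappa|\eta_k|)_+$ we get
\[
\E_g\max_{\lambda\in\mathcal K}\scal g\lambda\le3\kappa\sqrt\Sigma+\Big(\sum_k\chi(\kappa\eta_k)\Big)^{1/2}.
\]
The first term equals $\sqrt d/10$. Moreover,
\[
\E\chi(\kappa\eta_k)\le\frac1{\kappa\sqrt{2\pi}}\int_\R\chi=\frac{2\,\E|g_1|^3}{3\kappa\sqrt{2\pi}}\le\frac1\kappa.
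\]
So the second term is at most $\sqrt d/10$, except with probability $2^{-d/100}$. By Fact~\ref{f:gordon}, except with a further probability $e^{-d/50}$,
\[
(\forall\lambda\in\mathcal K)\qquad\Big\|\sum_k\lambda_k\xi_k\Big\|\ge\|G\lambda\|\ge\sqrt{d-2}-\tfrac25\sqrt d\ge1.
\]
Take a union bound over $i$. All exceptional probabilities add up to at most $1/m$.\qed

\subsection{Proof of Theorem~\ref{t:deep}}

Random layers are known to decorrelate separated data \cite{AAK,V20}. We need the stronger statement that they produce a restricted isometry.

Let $K_l$ be the $n\times n$ Gram matrix of the normalized outputs of layer $l$, with $K_0$ that of the data. Given $K_l$, the matrix $K_{l+1}$ is the average of $N$ independent copies of $(\sgn g)(\sgn g)^\intercal$, where $g$ is centered Gaussian with covariance $K_l$. Its conditional mean is $\frac2\pi\arcsin K_l$, taken entrywise. Each estimate in Steps 1 and 2 fails with probability at most $n^{-4}$ per layer.

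\emph{Step 1: small correlations.} Let $\kappa_l$ be the largest absolute off-diagonal entry of $K_l$, so $1-\kappa_0\ge\delta^2/2$. For $k\ne k'$, the signs of $g_k$ and $g_{k'}$ agree with probability at least $\arccos(\kappa_l)/\pi\ge\sqrt{2(1-\kappa_l)}/\pi$. The same bound holds for disagreement. By Chernoff's bound, both empirical frequencies are at least half this number. Hence
\[
1-\kappa_{l+1}\ge\sqrt{2(1-\kappa_l)}/\pi\ge\min\{2(1-\kappa_l),\,1/10\}.
\]
By induction the probabilities involved stay above $c\delta$, so $N\ge\Lambda\delta^{-1}\log n$ suffices for this estimate.

As $\delta\ge1/n$, we have $\kappa_l\le0.9$ after $O(\log n)$ layers. From then on, Hoeffding's inequality gives $\kappa_{l+1}\le0.8\,\kappa_l+c_4\sqrt{(\log n)/N}$. After $O(\log n)$ more layers, $\kappa_l\le6c_4\sqrt{(\log n)/N}$, and this bound persists.

\emph{Step 2: restricted isometry.} Let $r:=\lfloor c_5N/\log n\rfloor$ with $c_5$ small. Let $\beta_l\le n$ be the largest operator norm of a principal submatrix of $K_l-I$ of order $2r$. Since $\frac2\pi|\arcsin x-x|\le|x|^3$, the corresponding quantity for $\frac2\pi\arcsin K_l$ is at most $\frac2\pi\beta_l+2r\kappa_l^3$. After Step~1, this is at most $\frac2\pi\beta_l+10^{-3}$.

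Let $\lambda$ be a unit vector with at most $2r$ nonzero entries, and put $q:=1+\beta_l$. By Fact~\ref{f:cdp},
\[
(\forall h\in\R)\qquad\E\exp\big(h\scal\lambda{\sgn g}\big)\le\prod_k\cosh(qh\lambda_k)^{1/q}\le e^{qh^2/2}.
\]
By Bernstein's inequality, $\lambda^\intercal K_{l+1}\lambda$ is within $q/2000$ of its conditional mean, except with probability $2e^{-cN}$. Apply this on a $\frac14$-net for each support, which involves at most $(9n)^{2r}$ vectors. Passing from the nets to the operator norms costs a factor $2$. We obtain
\[
\beta_{l+1}\le\tfrac2\pi\beta_l+10^{-3}+10^{-3}(1+\beta_l)\le0.64\,\beta_l+0.002.
\]
Hence $\beta_L\le1/100$.

\emph{Step 3: the implication \eqref{e:cone}.} Condition on the first $L$ layers and fix $i$. Let $T_i:=\{k\mid|\eta_k|\le h_n\}$, which contains $S_i$ when $\max_k\rho(\zeta_k)\le h_n$. Write $u_i=g/\|g\|$ with $g$ standard Gaussian in $\R^N$. If $\|g\|\le2\sqrt N$, then $|\scal{\zeta_k}g|/\sqrt N\le2h_n$ for $k\in T_i$. Since $\beta_L\le1/100$, any $r$ of the variables $\scal{\zeta_k}g/\sqrt N$ have joint density at most $1$. Therefore, by the assumptions on $N$ and $m$,
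\[
\Pr(|T_i|\ge r)\le e^{-cN}+\binom nr(4h_n)^r\le e^{-cN}+2^{-r}\le n^{-4}.
\]

Suppose that $|T_i|<r$ and that $\lambda$ satisfies the premise of \eqref{e:cone}. Then $\sum_{k\notin T_i}|\lambda_k|\le2\sum_{k\in T_i}|\lambda_k|$, so $\|\lambda\|_1\le3\sqrt r\,\|\lambda\|$. As in \cite{CRT}, split $\lambda$ into pieces of $r$ entries, in order of decreasing magnitude. The norms of the pieces add up to at most $\|\lambda\|+\|\lambda\|_1/\sqrt r\le4\|\lambda\|$. Hence $|\lambda^\intercal(K_L-I)\lambda|\le16\beta_L\|\lambda\|^2$, and
\[
\Big\|\sum_k\lambda_k\zeta_k\Big\|^2=N\lambda^\intercal K_L\lambda\ge0.84\,N\|\lambda\|^2\ge\|\lambda\|^2.
\]
All exceptional probabilities add up to at most $1/n$.\qed

\subsection{The reflection is needed}

\begin{proposition}\label{p:ap}
Assume (R1) and $m\le n/4$. Run alternating projections $a^t\in P_Ab^t$, $b^{t+1}\in P_Ba^t$ from $b^0:=z^0$, with the parameters \eqref{e:par}. Then the hidden weights never change. The fraction of labelings for which the weights of some $a^t$ fit all labels is at most $e^{-(n-1)/8}$.
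\end{proposition}

\begin{proof}
Replacing each $y_{ko}^0$ by $\ell_k\Delta$ gives a point of $A$, so $d_A(z^0)\le\sqrt n\Delta$. The step lengths of alternating projections do not increase. Hence $\|a^0-z^0\|$ and all $\|a^{t+1}-a^t\|$ are less than $2$, and every $a^t$ has the pattern $\hat s$. So the hidden blocks never move.

By Cover's theorem \cite{Cover}, the output neuron realizes at most $2\sum_{i<m}\binom{n-1}i$ labelings of $n$ fixed points of $\R^m$. Hoeffding's inequality gives the stated bound.
\end{proof}

\begin{remark}
Our results count iterations in exact arithmetic. The exponents in \eqref{e:par} and in Theorem~\ref{t:main} have not been optimized, and these scales are far from those used in experiments. The proof relies on the twin start. It also shows that the layers below the top one keep their random weights. Convergence for moderate parameters, and the generalization observed in \cite{Elser,EL}, are not addressed here.
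\end{remark}

\end{document}
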